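# Sparse Total Least Squares: Sharp Limits of the Least Squares Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse total least squares (TLS) problem can be approached by finding the optimal support of the sparse least squares (LS) problem and then solving a standard TLS problem on it. We determine, in two small-noise limits, how much this scheme can lose, and show that no polynomial-time algorithm has a better guarantee unless P = NP. Let $s$ be the sparsity, $\kappa$ the restricted condition number of order $2s$ and $\rho$ the relative LS residual. The TLS criterion on the LS support exceeds the optimum by a factor of at most $\kappa\rho+\sqrt{1+\kappa^2\rho^2}$ and, for fixed $\kappa$, at most $1+\gamma(\kappa)\rho+O(\rho^2)$, where $\gamma$ is explicit. Even if the LS support is given, it is NP-hard to improve the first bound as $\rho\to0$ with $\kappa\rho$ fixed, or the coefficient $\gamma(\kappa)$ as $\rho\to0$ with $\kappa$ fixed.

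For full column rank matrices with fixed $\kappa$, a second sparse LS problem reduces the factor to $1+O(\rho^2)$. This order is NP-hard to improve even when thresholding solves the LS problem for all nearby right hand sides. Finally, we construct nearly orthonormal matrices with $n$ columns for which, at a sparsity $s\ge n-\sqrt n$, sparse LS is solvable in polynomial time for every right hand side, while exact sparse TLS is NP-hard.

*Keywords:* Total least squares, sparse solutions, restricted isometry, hardness of approximation

*AMS classification:* 15A06, 65F20, 68Q17

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ be the noisy data of a linear system whose solution should have $s<n$ nonzero elements. For an index set $\mathcal S$, let $A_{\mathcal S}$ contain the corresponding columns of $A$. If only $b$ is noisy, the support is naturally chosen by the sparse least squares (LS) problem

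$$\min_{|\mathcal S|=s}\ \min_x\|b-A_{\mathcal S}x\|. \tag{1}$$

If $A$ is noisy as well, one seeks the smallest correction of $[A\ b]$, in Frobenius norm, that makes the system solvable. This leads to the sparse total least squares (TLS) problem

$$\sigma_*=\min_{|\mathcal S|=s}\sigma_{\mathcal S},\qquad \sigma_{\mathcal S}=\sigma_{\min}([A_{\mathcal S}\ b]). \tag{2}$$

We call $\sigma_{\mathcal S}/\sigma_*$ the *ratio* of the support $\mathcal S$.

Problem (2) was studied by Dumitrescu [1], after an $\ell_1$-regularized version had appeared in [2]. The main theorem of [1] says that (1) and (2) have the same support if the LS residual is small enough compared with the smallest nonzero element of the solution. This motivated the following scheme.

1. *Support selection.* Solve the sparse LS problem (1).
2. *TLS refit.* Solve the standard TLS problem on the resulting support.

With a greedy first step, the scheme performed very well in the simulations of [1]. However, the theorem gives no information when the two supports differ. We ask how large the ratio of the optimal LS support can then be, and whether an efficient algorithm can guarantee a smaller one.

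Sparse LS is NP-hard [3]. It is also hard to approximate under coherence restrictions [4] and, assuming the Small-Set Expansion Hypothesis, in a bicriteria sense governed by the condition number [5]. These results do not apply once (1) has been solved. If $b$ is long and orthogonal to all columns, then (2) amounts to computing a restricted isometry constant, which is NP-hard [6]. In that case, however, the linear model explains nothing of $b$ and no TLS solution exists. We know of no earlier sharp estimate of the ratio, and of no earlier hardness result for (2) at small noise with (1) already solved.

We make three contributions. Section 2 gives two upper bounds on the ratio of the LS support, neither of which needs a lower bound on the elements of the solution. Section 3 contains the main results: each bound is asymptotically attained in its own small-noise limit, and improving it there is NP-hard even when the LS support is given. Section 4 considers solving (1) for other right hand sides too. For fixed conditioning and full column rank, this gains one order of accuracy in the residual. A hardness barrier remains at the next order, on instances where all nearby LS problems are easy. For $s$ close to $n$, exact sparse TLS remains NP-hard even when (1) is easy for every right hand side.

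## 2. How far from TLS optimality is the LS support?

### 2.1. Assumptions and definitions

We assume the restricted isometry property

$$\ell\|x\|^2\le\|Ax\|^2\le L\|x\|^2\quad\text{whenever }\|x\|_0\le 2s, \tag{3}$$

with $\ell>0$, and put $\kappa=\sqrt{L/\ell}$. In the notation of [1], $\ell=1-\delta_{2s}^{\min}$ and $L=1+\delta_{2s}^{\max}$. A common scaling of $A$ and $b$ changes no ratio, so in this section we take $L=1$.

Let $x^{\mathcal S}\in\mathbb R^n$ be the LS solution supported on $\mathcal S$, and let $r^{\mathcal S}=b-Ax^{\mathcal S}$. We denote by $\mathcal I$ and $\mathcal J$ optimal supports of (1) and (2), respectively. The *relative residual* is $\rho=\|r^{\mathcal I}\|/\|b\|$, and we assume $0<\rho<1$. Our bounds use the functions

$$\Psi(\chi)=\chi+\sqrt{1+\chi^2},\qquad \gamma(\kappa)=\max_{\kappa^{-2}\le w\le1}\ \frac2w\sqrt{\frac{(1-w)(w-\kappa^{-2})}{1+w}}. \tag{4}$$

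### 2.2. Technical results

The first lemma is a variant of the classical comparisons between LS and TLS residuals [7, 8].

**Lemma 1.** *If $|\mathcal S|=s$ and $r^{\mathcal S}\ne0$, then*

$$0\le\frac1{\sigma_{\mathcal S}^2}-\frac{1+\|x^{\mathcal S}\|^2}{\|r^{\mathcal S}\|^2}\le\frac1{\sigma^2_{\min}(A_{\mathcal S})}.$$

*Proof:* Let $v\in\mathbb R^{s+1}$ consist of the elements of $x^{\mathcal S}$ on $\mathcal S$, followed by $-1$. By block inversion, the inverse Gram matrix of $[A_{\mathcal S}\ b]$ is

$$\mathrm{diag}\big((A_{\mathcal S}^TA_{\mathcal S})^{-1},0\big)+vv^T/\|r^{\mathcal S}\|^2.$$

Its largest eigenvalue is $\sigma_{\mathcal S}^{-2}$, and both terms are positive semidefinite. ■

The next computation is of the type used for Wielandt's inequality.

**Lemma 2.** *Let $v,v'$ be unit vectors, each with at most $s$ nonzeros, and let $\vartheta$ be the angle between $Av$ and $Av'$. Then $\Lambda=\|Av\|/\|Av'\|$ satisfies $\Lambda-\Lambda^{-1}\le(\kappa-\kappa^{-1})\sin\vartheta$.*

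*Proof:* We may assume $v'\ne\pm v$. On the plane spanned by $Av$ and $Av'$, the quadratic form $Ax\mapsto\|x\|^2$, $x\in\mathrm{span}(v,v')$, has eigenvalues $p_1\le p_2\le\kappa^2p_1$. Let $\theta,\theta'$ be the oriented angles of $Av,Av'$ with the first eigenvector. Then $a=\|Av\|^{-2}=p_1\cos^2\theta+p_2\sin^2\theta$, and similarly for $a'=\|Av'\|^{-2}$. We have

$$a'-a=(p_2-p_1)\sin(\theta'+\theta)\sin(\theta'-\theta),\qquad \sqrt{aa'}\ge\sqrt{p_1p_2}\,|\sin(\theta'+\theta)|,$$

the latter by Cauchy–Schwarz. It remains to note that $\Lambda-\Lambda^{-1}=(a'-a)/\sqrt{aa'}$. ■

The function $\gamma$ comes from the following bound.

**Lemma 3.** *Let $\mathcal C=\mathcal I\cap\mathcal J$, $u=x^{\mathcal C}$ and $h=x^{\mathcal J}-x^{\mathcal I}$. Then*

$$|u^Th|\,\|Au\|\le\gamma(\kappa)\,\|u\|^2\,\|r^{\mathcal J}\|.$$

*Proof:* We may assume $u,h\neq0$. The vector $Ah=r^{\mathcal I}-r^{\mathcal J}$ is orthogonal to $\mathrm{Im}A_{\mathcal C}$, hence to $Au$. So $u$ and $h$ span a plane. Choose an orthonormal basis $e_0=u/\|u\|$, $e_1$ of this plane, and write $h=h_0e_0+h_1e_1$.

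The Gram matrix $\begin{bmatrix}g&a\\a&d\end{bmatrix}$ of $Ae_0,Ae_1$ has eigenvalues $\kappa^{-2}\le\lambda_1\le\lambda_2\le1$. Put $w=d-a^2/g$. Evaluating the characteristic polynomial at $w$ gives $(\lambda_2-w)(w-\lambda_1)=wa^2/g$, so $w\in[\lambda_1,\lambda_2]$. Orthogonality gives $gh_0+ah_1=0$ and therefore $\|Ah\|^2=wh_1^2$. Thus

$$\frac{(u^Th)^2\|Au\|^2}{\|u\|^4}=gh_0^2=\frac{a^2}{gw}\|Ah\|^2\le\frac{(1-w)(w-\kappa^{-2})}{w^2}\|Ah\|^2. \tag{5}$$

To bound $\|Ah\|$, let $v=x^{\mathcal I}+x^{\mathcal J}-2u$. The vector $Av$ is also orthogonal to $\mathrm{Im}A_{\mathcal C}$, so zeroing the elements of $v$ on $\mathcal C$ cannot decrease $\|Av\|$. Outside $\mathcal C$, the elements of $v$ and $h$ have equal magnitudes, and those of $h$ have norm at most $|h_1|$. Hence

$$\|Av\|\le|h_1|=\|Ah\|/\sqrt w.$$

Since $v-h$ is supported on $\mathcal I$ and $v+h$ on $\mathcal J$,

$$(r^{\mathcal I}+r^{\mathcal J})^TAv=(r^{\mathcal I}-r^{\mathcal J})^TAh=\|Ah\|^2.$$

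It follows that $\|r^{\mathcal I}+r^{\mathcal J}\|^2\ge w\|Ah\|^2$. The parallelogram law now gives

$$(1+w)\|Ah\|^2\le2\|r^{\mathcal I}\|^2+2\|r^{\mathcal J}\|^2\le4\|r^{\mathcal J}\|^2.$$

Substitution in (5) ends the proof. ■

### 2.3. Main result

**Theorem 4.** *Under (3), every optimal LS support satisfies*

$$\sigma_{\mathcal I}/\sigma_*\le\min\{\kappa,\ \Psi((\kappa-\kappa^{-1})\rho)\}\le\Psi(\kappa\rho). \tag{6}$$

*Moreover, with an implied constant depending only on $\kappa$,*

$$\sigma_{\mathcal I}/\sigma_*\le1+\gamma(\kappa)\rho+O(\rho^2). \tag{7}$$

*Proof:* Write $x=x^{\mathcal I}$. The value $\sigma_{\mathcal S}$ is the minimum of $\sigma_{\min}([Av\ b])$ over unit vectors $v$ supported on $\mathcal S$. Let $v'$ attain this minimum for $\mathcal J$, and take $v=x/\|x\|$. The lines through $Av$ and $Av'$ make angles with $b$ whose sines are $\rho$ and $t\rho$, where $t\ge1$ by LS optimality. Hence $\sin\vartheta\le2t\rho$, and Lemma 2 gives $\Lambda\le\Psi((\kappa-\kappa^{-1})t\rho)$. Also, $\Lambda\le\kappa$.

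For two columns of fixed lengths at an angle $\phi\in[0,\pi/2]$, the product $\sigma_{\min}\sigma_{\max}$ is proportional to $\sin\phi$, and $\sigma_{\max}$ decreases with $\phi$. So multiplying the sine by $t$ multiplies $\sigma_{\min}$ by at least $t$. Dividing one column by $\Lambda$ divides $\sigma_{\min}$ by at most $\max(1,\Lambda)$. Therefore $\sigma_{\mathcal I}/\sigma_*\le\max(1,\Lambda)/t$. This proves (6), because $\Psi(t\chi)\le t\Psi(\chi)$.

By (6), it suffices to prove (7) for small $\rho$. Put $x'=x^{\mathcal J}$, $h=x'-x$ and $r=\|r^{\mathcal I}\|$, and now let $t=\|r^{\mathcal J}\|/r\ge1$. We have $\sqrt{1-\rho^2}\,\|b\|\le\|x\|\le\kappa\|b\|$ and $\|x'\|\le\kappa\|b\|$. Lemma 1 gives

$$1\le\frac{\sigma_{\mathcal I}^2}{\sigma_*^2}\le\frac1{t^2}\cdot\frac{1+\|x'\|^2}{1+\|x\|^2}+O(\rho^2). \tag{8}$$

This first shows $t=O(1)$. Using $\|h\|\le\kappa(1+t)r$ and then (8) again, we obtain

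$$\|h\|=O(r),\qquad t=1+O(\rho). \tag{9}$$

Take $u$ as in Lemma 3. Since $A(x-u)\perp\mathrm{Im}A_{\mathcal C}$, the norm $\|A(x-u)\|$ is at most the norm of the part of $x$ on $\mathcal I\setminus\mathcal J$, and thus at most $\|h\|$. So $\|x-u\|=O(r)$ and $\|Au\|=(1+O(\rho))\|b\|$. By Lemma 3,

$$x^Th=u^Th+O(r^2)\le(\gamma(\kappa)\rho+O(\rho^2))\|x\|^2.$$

Since $\|x'\|^2=\|x\|^2+2x^Th+O(r^2)$, the right side of (8) is at most $1+2\gamma(\kappa)\rho+O(\rho^2)$. ■

### 2.4. Comments

The comparison used in [1, Eq. (18)] bounds the ratio by $(1+\|b\|^2/\ell)^{1/2}$. In contrast, (6) is independent of $\|b\|$ and tends to 1 as $\rho\to0$.

The maximum of $4(1-w)(w-\kappa^{-2})/w^2$ is $(\kappa-\kappa^{-1})^2$, attained at $w=2/(\kappa^2+1)$. This gives

$$\frac{\sqrt8}{3}\cdot\frac{\kappa^2-1}{\sqrt{\kappa^2+1}}\le\gamma(\kappa)\le\frac{\kappa^2-1}{\sqrt{\kappa^2+1}}.$$

For example, if both isometry constants of order $2s$ equal $1/2$, then $0.94\le\gamma\le1$.

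## 3. Can an efficient algorithm improve on the LS support?

### 3.1. Assumptions and definitions

In complexity statements, the data and all fixed parameters are rational. Let $\mathcal P(\kappa,\rho)$ be the class of instances in which $A$ has full column rank and ordinary condition number at most $\kappa$, and the relative residual is at most $\rho$. Theorem 4 applies to this class.

We use the gap hardness of independent set in cubic graphs [9, 10]. There is a constant $\omega\in(0,1)$ such that, given a simple cubic graph $\Gamma$ with $N$ vertices and an integer $k$, it is NP-hard to distinguish between the following cases.

- YES: $\Gamma$ has an independent set of size $k$.
- NO: all independent sets have size at most $k-\omega N$.

We may assume $\omega N\le k\le N$. Let $e(\mathcal X)$ count the edges inside a vertex set $\mathcal X$. Removing one endpoint of each such edge leaves an independent set, so in the NO case

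$$e(\mathcal X)\ge|\mathcal X|-k+\omega N. \tag{10}$$

We describe a support $\mathcal S$ by its complement $\mathcal T$, the set of *deleted* columns. Subscripts denote restrictions, except that $\mathbf 1_{\mathcal T}$ is an indicator vector. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. All $O(\cdot)$ and $o(\cdot)$ estimates are uniform in $\Gamma$, $k$ and $\mathcal T$.

An instance will be specified by a positive definite matrix $M$, a vector $z$ and a number $R\ge0$, through

$$A^TA=M^{-1},\qquad b=Az+b_0,\qquad A^Tb_0=0,\qquad\|b_0\|^2=R.$$

Rational $M,z,R$ yield rational $A,b$ in polynomial time. It is enough to compute an $LDL^T$ factorization of $M^{-1}$ and to write $R$ and each pivot as a sum of rational squares. For a fraction $a/c=ac/c^2$, such a sum is obtained from the binary expansion of $ac$, as in [5].

### 3.2. Technical results

The first lemma combines the standard formula for deleting columns with Dinkelbach's parametrization of a quotient [11].

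**Lemma 5.** *For $0\le\lambda<1/\|M\|$, put*

$$H=M(I-\lambda M)^{-1},\qquad y=(I-\lambda M)^{-1}z,\qquad F_\lambda(\mathcal T)=y_{\mathcal T}^T(H_{\mathcal{TT}})^{-1}y_{\mathcal T}.$$

*Then*

$$\min_{x_{\mathcal T}=0}\left\{\|Ax-b\|^2-\lambda(1+\|x\|^2)\right\}=F_\lambda(\mathcal T)+R-\lambda(1+z^Ty), \tag{11}$$

*and this number has the sign of $\sigma_{\mathcal S}^2-\lambda$. For $\lambda=0$ we have*

$$\|r^{\mathcal S}\|^2=F_0(\mathcal T)+R,\qquad x^{\mathcal S}=z-M_{:,\mathcal T}(M_{\mathcal{TT}})^{-1}z_{\mathcal T}. \tag{12}$$

*Proof:* We have $H^{-1}=A^TA-\lambda I$ and $y-z=\lambda My$. Completing the square turns the objective into

$$(x-y)^TH^{-1}(x-y)+R-\lambda(1+z^Ty).$$

Its constrained minimizer is $y-H_{:,\mathcal T}(H_{\mathcal{TT}})^{-1}y_{\mathcal T}$, which gives (11) and (12). The minimum is also the Schur complement of the positive definite leading block in $[A_{\mathcal S}\ b]^T[A_{\mathcal S}\ b]-\lambda I$. This proves the statement about the sign. ■

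Another completion of the square shows that, for every real $\xi$,

$$F_\lambda(\mathcal T)\ge2\xi\,\mathbf 1_{\mathcal T}^Ty-\xi^2\,\mathbf 1_{\mathcal T}^TH\mathbf 1_{\mathcal T}, \tag{13}$$

with equality if $y_{\mathcal T}=\xi H_{\mathcal{TT}}\mathbf 1$.

When $M=I+\beta PP^T$, the ridge regression formula gives

$$F_0(\mathcal T)=\min_u\left\{\|(z-Pu)_{\mathcal T}\|^2+\|u\|^2/\beta\right\}. \tag{14}$$

For the minimizing $u$, the vector $x^{\mathcal S}$ agrees with $z-Pu$ on $\mathcal S$.

Next we encode the graph as a maximum feasible subsystem problem, in the spirit of [12].

**Lemma 6.** *Let $k'=5N/2+k$. One can construct in polynomial time an integer matrix $P\in\mathbb R^{6N\times N}$ with $\|P\|^2\le18$, and a vector $a\in\{1,2,3\}^{6N}$, with the following properties.*

- *In the YES case, some $u\in\{1,2\}^N$ satisfies $k'$ equations of $Pu=a$.*
- *In the NO case, every real $u$ satisfies at most $k'-\omega N$ equations with error smaller than $1/3$.*

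*Proof:* For each vertex $v$, take the equation $u_v=1$ and two copies of $u_v=2$. For each edge $vv'$, take $u_v+u_{v'}=2$ and $u_v+u_{v'}=3$. The row sums of $P$ are at most 2 and its column sums are 9, which gives the norm bound.

In the YES case, put $u=2$ on an independent set of size $k$ and $u=1$ elsewhere. For arbitrary $u$, let $\mathcal X=\{v:|u_v-2|<1/3\}$. At most $N+|\mathcal X|$ vertex equations and $3N/2-e(\mathcal X)$ edge equations have error smaller than $1/3$. In the NO case, apply (10). ■

### 3.3. Main results

Both constructions contain two groups of columns whose deletion gives almost equal residuals but solutions of different norms. LS prefers the first deletion. By Lemma 1, TLS prefers the second, which gives the longer solution. The second deletion has a small enough residual only if $\Gamma$ has a large independent set.

**Theorem 7.** *Let $\chi>0$ and $1\le\Psi'<\Psi(\chi)$. For every sufficiently small fixed $\rho>0$, it is NP-hard to find a support of ratio at most $\Psi'$ on $\mathcal P(\chi/\rho,\rho)$, even if the optimal LS support is unique and given.*

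*Proof:* Put $\kappa=\chi/\rho$. The $o(\cdot)$ estimates refer to $\rho\to0$, after all other constants have been fixed. We may assume $N\ge\kappa$, since smaller graphs can be handled by enumeration.

*Parameters.* Choose $\chi_1\in(0,\chi)$ with $\Psi(\chi_1)>\Psi'$. Define $Z>\alpha>\sqrt2$ by

$$\alpha^4-4=4\chi_1^2(\alpha^2+1),\qquad Z^2=\frac{(\alpha^2+2)(\alpha^2+4)}{\alpha^2-2}.$$

Let $\bar f=(\alpha,1,-1)$, $\bar g=(Z,1,1)$ and $\nu=\mathrm{dist}(\bar g,\mathbb R\bar f)$. Direct calculation gives $\nu^2=4(\alpha^2+1)/(\alpha^2-2)$ and $\|\bar f\|=\chi_1\nu$. The component of $\bar g$ along $\bar f$ is $\sqrt{1+\chi_1^2}\,\nu$. Consequently,

$$\frac{\|\bar g+\bar f\|^2}{\|\bar g-\bar f\|^2}=\frac{1+\Psi(\chi_1)^2}{1+\Psi(\chi_1)^{-2}}=\Psi(\chi_1)^2.$$

For $0<\varepsilon\le1/24$, choose a perfect square $p\in[N/\varepsilon,4N/\varepsilon]$. Take an index $0$ and two blocks $\mathcal D,\mathcal U$ of sizes $p$ and $p-k'$. On these indices define

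$$f=(\alpha\sqrt p,\ \mathbf 1,\ -\mathbf 1),\qquad g=(Z\sqrt p,\ \mathbf 1,\ (1+\varepsilon)\mathbf 1).$$

As $\varepsilon\to0$, the Gram matrix of $f/\sqrt p,\ g/\sqrt p$ tends uniformly to that of $\bar f,\bar g$. We can therefore perturb $\alpha,Z$ to rationals and fix a rational $\varepsilon$ such that

$$(1+\varepsilon)\|f\|\le\chi\,\mathrm{dist}(g,\mathbb Rf),\qquad \|g+(1+\varepsilon)f\|\ge(1+3\varepsilon)\Psi'\|g-f\|. \tag{15}$$

*Construction.* Add a block $\mathcal W$ indexed by the $6N$ equations of Lemma 6, and set

$$M=\mathrm{diag}\left(I+\frac\beta pff^T,\ I+4C_1PP^T\right),\qquad z=\left(g,\ \sqrt{C_1/\beta}\;a\right),\qquad R=0,\qquad s=n-p.$$

Here $C_1$ is a constant perfect square, chosen below, and $\beta$ is the largest perfect square with $1+\beta\|f\|^2/p\le\kappa^2$. Thus $\beta\to\infty$. For small $\rho$ we have $I\preceq M\preceq\kappa^2I$.

By (14), the squared residual for a deleted set $\mathcal T$ is

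$$F_0(\mathcal T)=\|(g-tf)_{\mathcal T\setminus\mathcal W}\|^2+\frac{t^2p}\beta+\frac{C_1}\beta\|(a-Pu)_{\mathcal T\cap\mathcal W}\|^2+\frac{\|u\|^2}{4\beta}, \tag{16}$$

where $t$ and $u$ minimize the right side.

Every $\mathcal T$ of size $p$ has at least $p/2$ indices in $\mathcal D\cup\mathcal U$. Hence $|t|\le\|g\|/\sqrt{p/2}$. The part of $x^{\mathcal S}$ on $\mathcal W$ has norm $O(\sqrt{p/\beta})$, so

$$\|x^{\mathcal S}\|\le\|g-tf\|+o(\sqrt p). \tag{17}$$

Thus $1+\|x^{\mathcal S}\|^2\le C_0p$ for small $\rho$, where $C_0\ge2$ depends only on $\alpha$ and $Z$. We now fix $C_1>40C_0/(\omega\varepsilon)$.

The first diagonal block of $A^TA$ dominates $I-ff^T/\|f\|^2$. Its restriction to $\mathcal S$ therefore has eigenvalues at least $\|f_{\mathcal T\setminus\mathcal W}\|^2/\|f\|^2$, which is bounded away from zero. The second block has a bounded inverse. By Lemma 1,

$$\sigma_{\mathcal S}^{-2}=(1+\|x^{\mathcal S}\|^2)/F_0(\mathcal T)+O(1). \tag{18}$$

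Let $\mathcal I$ be the complement of $\mathcal D$. For this support, $t=\beta/(1+\beta)$ and $F_0(\mathcal D)=p/(1+\beta)$. Since $\|g-f\|^2\ge4|\mathcal U|\ge p$,

$$\sigma_{\mathcal I}^{-2}=(1+o(1))\frac\beta p\|g-f\|^2\ge(1+o(1))\beta. \tag{19}$$

Also, $\|r^{\mathcal I}\|=(1+o(1))\|f\|/\kappa$ and $\|b\|\ge\mathrm{dist}(g,\mathbb Rf)$. By (15), the instance belongs to $\mathcal P(\kappa,\rho)$.

*LS optimality.* Call $\mathcal T$ *cheap* if $F_0(\mathcal T)\le C_0p/\beta$. Only cheap sets can compete with $\mathcal D$. By (16), a cheap set is of one of two types:

1. $|\mathcal T\cap\mathcal D|\ge p/4$ and $t=1+o(1)$;
2. $|\mathcal T\cap\mathcal U|\ge p/4$ and $t=-(1+\varepsilon)+o(1)$.

For the second type, $F_0(\mathcal T)\ge t^2p/\beta>F_0(\mathcal D)$.

For the first type, put $j=|\mathcal T\setminus\mathcal D|$ and $i=p-j$. The indices in $\mathcal D$ and the term $t^2p/\beta$ together contribute at least

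$$\frac{ip}{p+\beta i}\ge F_0(\mathcal D)-\frac{16j}{\beta^2}.$$

Each deleted index in $\mathcal U\cup\{0\}$ contributes at least a positive constant. The block $\mathcal W$ contributes at least $C_1|\mathcal T\cap\mathcal W|/(\beta(1+72C_1))$, because $a_i\ge1$ and $\|P\|^2\le18$. For large $\beta$ and $j>0$, these contributions exceed $16j/\beta^2$. Hence $\mathcal I$ is the unique LS support.

*The YES case.* Delete $\mathcal U$ and $k'$ satisfied equations. Then (16) gives

$$F_0(\mathcal T)\le((1+\varepsilon)^2p+N)/\beta\le(1+2\varepsilon)^2p/\beta.$$

Here $t=-(1+\varepsilon)+o(1)$, so $\|x^{\mathcal S}\|=\|g+(1+\varepsilon)f\|+o(\sqrt p)$. By (15), (18) and (19),

$$\frac{\sigma_{\mathcal I}}{\sigma_*}\ge(1+o(1))\,\frac{1+3\varepsilon}{1+2\varepsilon}\,\Psi'.$$

*The NO case.* Suppose a cheap set of the second type exists. Each of its indices in $\mathcal D$ contributes at least 1 to (16), so there are $o(p)$ of them. It follows that $|\mathcal T\cap\mathcal W|\ge k'-o(N)$. Lemma 6 then gives

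$$F_0(\mathcal T)\ge\frac{C_1(\omega N-o(N))}{9\beta}>\frac{C_0p}{\beta},$$

a contradiction. Cheap sets of the first type satisfy $\sigma_{\mathcal S}^{-2}\le(1+o(1))\sigma_{\mathcal I}^{-2}$ by (17)–(19). So do the sets that are not cheap, since for them $\sigma_{\mathcal S}^{-2}\le\beta+O(1)$. Thus $\sigma_{\mathcal I}/\sigma_*\le1+o(1)$.

A support of ratio at most $\Psi'$ improves on $\sigma_{\mathcal I}$ by a fixed factor in the YES case. For small $\rho$, no support does so in the NO case. This distinguishes the two cases. ■

We now fix the condition number, possibly very close to 1. Here the conclusion is stronger, because in the NO case the LS and TLS supports coincide.

**Theorem 8.** *Let $\kappa>1$ and $0\le\gamma'<\gamma(\kappa)$. For every sufficiently small fixed $\rho>0$, given an instance in $\mathcal P(\kappa,\rho)$ and its unique LS support $\mathcal I$, it is NP-hard to distinguish between the following cases:*

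- *$\mathcal I$ is also the unique TLS support;*
- *$\sigma_{\mathcal I}>(1+\gamma'\rho)\sigma_*$.*

*In particular, finding a support of ratio at most $1+\gamma'\rho$ is NP-hard.*

*Proof:* *Parameters.* For $\alpha,\beta>0$, put

$$K=1+\beta(\alpha^2+2),\qquad\xi=\frac1{1+\beta},\qquad g=\frac{1+2\beta}K,\qquad\gamma_0=2\alpha\beta\sqrt{\xi g}.$$

With $w=1/(1+2\beta)$, we have

$$\gamma_0^2=\frac{4(1-w)(w-1/K)}{w^2(1+w)},$$

and all pairs $(w,K)$ with $1/K<w<1$ occur. By (4), we can fix rational $\alpha,\beta$ and $0<\varepsilon<1/6$ such that

$$\frac{K+(\beta+3)\varepsilon}{1-3\varepsilon}\le\kappa^2,\qquad\frac{\gamma_0}{1+3\varepsilon}>\gamma'. \tag{20}$$

Let $Z=\lceil(1+3\varepsilon)\sqrt{\xi/g}\,/\rho\rceil$. The constants below are independent of $Z$.

*Construction.* Put $p=\lceil N/\varepsilon\rceil$. Add $p-k$ isolated vertices to $\Gamma$, obtaining a vertex set $\mathcal V$ with $p\le|\mathcal V|\le(1+\varepsilon)p$. Take two more blocks $\mathcal C,\mathcal D$ of size $p$. Let $E$ be the adjacency matrix of $\Gamma$, extended by zeros. On $(\mathcal C,\mathcal D,\mathcal V)$ define

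$$f=(\alpha\mathbf 1,\ \mathbf 1,\ -\mathbf 1),\qquad z=(Z\mathbf 1,\ \mathbf 1,\ (1+Z^{-2})\mathbf 1),\qquad M=I+\frac\beta pff^T-\varepsilon E,$$

with $R=0$ and $s=n-p$. By (20), the condition number of $A$ is at most $\kappa$. Moreover, $\|M\|_\infty=O(1)$.

Let $\mathcal I$ be the complement of $\mathcal D$, so that $\|r^{\mathcal I}\|^2=\xi p$. From $M\preceq(1+3\varepsilon)(I+\beta ff^T/p)$ we get $\|A\mathbf 1_{\mathcal C}\|^2\ge pg/(1+3\varepsilon)$. Also, $\|b\|\ge Z\|A\mathbf 1_{\mathcal C}\|-O(\sqrt p)$. Hence, for small $\rho$, the relative residual is at most $\rho(1+O(\rho))/\sqrt{1+3\varepsilon}\le\rho$.

*LS optimality.* Let $\mathcal T$ have $c,i,j$ indices in $\mathcal C,\mathcal D,\mathcal V$, respectively, with $c+i+j=p$. Write $e=e(\mathcal T\cap\mathcal V)$. Then

$$\mathbf 1_{\mathcal T}^Tz=p+(Z-1)c+Z^{-2}j,\qquad\mathbf 1_{\mathcal T}^TM\mathbf 1_{\mathcal T}=p+\frac\beta p(\alpha c+i-j)^2-2\varepsilon e,$$

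and

$$(\alpha c+i-j)^2\le p^2-4ij+(2\alpha+\alpha^2)pc.$$

Let $\Phi_0(\mathcal T)$ be the right side of (13) for $\lambda=0$ and our $\xi$. Then $\Phi_0(\mathcal D)=F_0(\mathcal D)$ and, for large $Z$,

$$\Phi_0(\mathcal T)-\Phi_0(\mathcal D)\ge\xi Zc+2\xi Z^{-2}j+\xi^2\left(4\beta ij/p+2\varepsilon e\right). \tag{21}$$

This is positive for $\mathcal T\ne\mathcal D$, so $\mathcal I$ is the unique LS support.

*The YES case.* Delete an independent set $\mathcal T\subset\mathcal V$ of size $p$. By (12), $\|r^{\mathcal S}\|^2=\xi p(1+Z^{-2})^2$. On $\mathcal C$, the elements of $x^{\mathcal I}$ equal $Z-\xi\alpha\beta$, and those of $x^{\mathcal S}$ equal $Z+\xi\alpha\beta(1+Z^{-2})$. All other elements are $O(1)$. Lemma 1 gives

$$\frac{\sigma_{\mathcal I}}{\sigma_{\mathcal S}}=1+\frac{2\xi\alpha\beta}Z+O(Z^{-2})=1+\frac{\gamma_0\rho}{1+3\varepsilon}+O(\rho^2)>1+\gamma'\rho.$$

*The NO case.* At least $j-(p-k)$ indices of $\mathcal T$ are vertices of $\Gamma$. By (10), $c+i+e\ge\omega N\ge\omega\varepsilon p/2$. Therefore

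$$c+ij/p+e\ge(j/p)(c+i+e)\ge\omega\varepsilon j/2.$$

So (21) implies, for some constant $c_0>0$,

$$\Phi_0(\mathcal T)-\Phi_0(\mathcal D)\ge c_0(Zc+j). \tag{22}$$

We transfer this margin to $\lambda=\sigma_{\mathcal I}^2=O(Z^{-2})$. The Neumann series gives

$$\|H-M\|_\infty=O(Z^{-2}),\qquad\|y-z\|_\infty=O(Z^{-1}).$$

Let $\Phi_\lambda$ be the right side of (13) with the multiplier

$$\xi'=\mathbf 1_{\mathcal D}^Ty\,/\,\mathbf 1_{\mathcal D}^TH\mathbf 1_{\mathcal D}=\xi+O(Z^{-1}).$$

Permutations of $\mathcal D$ preserve $H$ and $y$, so $\Phi_\lambda(\mathcal D)=F_\lambda(\mathcal D)$. For any vector $v$ and symmetric matrix $X$,

$$|(\mathbf 1_{\mathcal T}-\mathbf 1_{\mathcal D})^Tv|\le2(c+j)\|v\|_\infty,\qquad|\mathbf 1_{\mathcal T}^TX\mathbf 1_{\mathcal T}-\mathbf 1_{\mathcal D}^TX\mathbf 1_{\mathcal D}|\le4(c+j)\|X\|_\infty.$$

We apply these bounds to $v=y-z$, $X=H-M$ and $X=M$. Together with $|(\mathbf 1_{\mathcal T}-\mathbf 1_{\mathcal D})^Tz|\le Zc+j$, they give

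$$\Phi_\lambda(\mathcal T)-\Phi_\lambda(\mathcal D)=\Phi_0(\mathcal T)-\Phi_0(\mathcal D)+O\big((Zc+j)/Z\big).$$

By (22), for large $Z$ we have $F_\lambda(\mathcal T)>F_\lambda(\mathcal D)$ for all $\mathcal T\ne\mathcal D$. Lemma 5 now shows that $\sigma_{\mathcal S}>\sigma_{\mathcal I}$ for all $\mathcal S\ne\mathcal I$. ■

### 3.4. Comments

The YES instances show, without any complexity assumption, that (6) and (7) are sharp in the two limits considered. Unless P = NP, the same values are the limits of all polynomial-time algorithms that receive the LS support. Since $\chi$ is arbitrary in Theorem 7, no constant ratio is achievable without a restriction on the conditioning, however small the residual.

Theorem 8 also limits possible refinements of [1, Th. 4]. Unless P = NP, no polynomial-time test can characterize equality of the supports, even for nearly orthonormal matrices, small residuals and a known LS support.

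Both theorems extend to overcomplete matrices with arbitrarily small fixed $s/m$, if $\kappa$ is understood as in (3). Replace $A$ by $\mathrm{diag}(A,A')$ and pad $b$ with zeros. For $A'$ take a suitably scaled $q^2\times q^3$ matrix of coherence at most $2/q$, where $q$ is a polynomially large prime [13]. The new columns do not reduce any residual, and their restricted singular values exceed $\sigma_{\mathcal I}$. Hence the optimal values of (1) and (2) are unchanged, as are the uniqueness statements about $\mathcal I$.

## 4. Solving several LS problems

### 4.1. A second LS problem

The instances of Section 3 make one sparse LS problem easy. One can do better if a nearby LS problem can also be solved. Let

$$Q(u)=\frac{\|Au-b\|^2}{1+\|u\|^2},\qquad x=x^{\mathcal I},\qquad\lambda=Q(x).$$

Linearizing the concave term of (11), as in the concave-convex procedure [14], leads to

$$\min_{\|u\|_0\le s}\ \|Au-b\|^2-2\lambda x^Tu. \tag{23}$$

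If $A$ has full column rank, this is the sparse LS problem with right hand side $b+\lambda A(A^TA)^{-1}x$.

**Theorem 9.** *Under (3), a support of size $s$ carrying a minimizer of (23) has ratio $1+O(\rho^2)$ as $\rho\to0$. The implied constant depends only on $\kappa$.*

*Proof:* Take $L=1$. Let $\hat x$ be the minimizer, $x'=x^{\mathcal J}$, $r=\|r^{\mathcal I}\|$ and $\Delta=\|\hat x-x\|$. Comparison with $x$ gives $\|A\hat x-b\|^2\le r^2+2\lambda\|x\|\Delta$, where $\lambda\|x\|=O(\rho r)$. Also, $\Delta\le\kappa(r+\|A\hat x-b\|)$. Hence $\Delta=O(r)$.

Up to an additive constant, the objective of (23) is $(Q(u)-\lambda)(1+\|u\|^2)+\lambda\|u-x\|^2$. Comparison with $x'$ gives

$$Q(\hat x)-\lambda\le(Q(x')-\lambda)\frac{1+\|x'\|^2}{1+\|\hat x\|^2}+\frac{\lambda\|x'-x\|^2}{1+\|\hat x\|^2}.$$

By (9), $Q(x')-\lambda=O(\lambda\rho)$, the first fraction is $1+O(\rho)$, and the second is $O(\lambda\rho^2)$. So $Q(\hat x)\le(1+O(\rho^2))Q(x')$. Lemma 1 gives $Q(x')\le(1+O(\rho^2))\sigma_*^2$. Finally, $\sigma_{\mathcal S}^2\le Q(\hat x)$ on any support carrying $\hat x$. ■

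### 4.2. Hardness when the LS problems are easy

The remaining difficulty is specific to TLS. Below, $A^+$ denotes the pseudoinverse.

**Theorem 10.** *For each $\kappa>1$ there is $c_\kappa>0$ such that the following hold for every sufficiently small fixed $\rho>0$.*

*(a) Finding a support of ratio at most $1+c_\kappa\rho^2$ is NP-hard on a family in $\mathcal P(\kappa,\rho)$ with this property: whenever $|A^+\tilde b-A^+b|\le\frac12|A^+b|$ elementwise, the $s$ largest elements of $|A^+\tilde b|$ give an optimal LS support for $\tilde b$.*

*(b) Solving (2) exactly is NP-hard on a family in $\mathcal P(\kappa,\rho)$, with $s\ge n-\sqrt n$, for which the $s$-sparse LS problem is solvable in polynomial time for every rational right hand side.*

*Proof:* *Construction.* We encode a graph in a perturbation of the identity, as in [15], but use the inverse Gram matrix. Replace every edge of $\Gamma$ by a path with $d\ge2$ edges. Let $\mathcal V$ be the original vertices and $\mathcal W$ the new ones. Give one edge of each path weight $-1$ and all other edges weight $1$. Let $E$ be the weighted adjacency matrix.

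Fix $0<\varepsilon\le1/6$ with $(1+3\varepsilon)/(1-3\varepsilon)\le\kappa^2$. For a large integer $Z$, let $y$ equal $1$ on $\mathcal V$ and $Z$ on $\mathcal W$. Put

$$M=I+\varepsilon E,\qquad\lambda=4/Z^2,\qquad z=(I-\lambda M)y,\qquad s=n-k.$$

The constants below are independent of $d$ and $Z$. With $\theta=\lambda\varepsilon/(1-\lambda)$, the matrix $H$ of Lemma 5 satisfies

$$(1-\lambda)H=I+\lambda^{-1}\sum_{j\ge1}\theta^jE^j.$$

Consider walks of length less than $2d$ with both ends in $\mathcal V$. A closed walk stays in the tree formed by its starting vertex and the interiors of the three incident paths. Its weight is $1$, and the number of such walks does not depend on the vertex. A walk between distinct vertices exists only if they are adjacent in $\Gamma$. It also stays in a tree, and has weight $-1$. Hence, with $\mu=\theta^d/\lambda=O(\lambda)$,

$$(1-\lambda)H_{\mathcal{VV}}=\nu I-B+X. \tag{24}$$

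Here $\nu=1+O(\lambda)$ is rational and computable in polynomial time. The matrix $B$ is zero off the edges of $\Gamma$ and at least $\mu$ on them. The matrix $X$ collects the terms with $j\ge2d$, so for large $Z$,

$$\|X\|\le2(3\theta)^{2d}/\lambda=2(9\theta)^d\mu\le\omega\mu/2.$$

We complete the instance by setting

$$\Theta=\frac{(1-\lambda)k}{\nu-\omega\mu/2},\qquad R=\lambda(1+z^Ty)-\Theta.$$

Then the right side of (11) equals $F_\lambda(\mathcal T)-\Theta$. For large $Z$ we have $3N\le2|\mathcal W|\le\lambda z^Ty=O(|\mathcal W|)$ and $\Theta\le2N$, so $0<R=O(|\mathcal W|)$.

Since $\|z-y\|_\infty=O(1/Z)$, deleting $k$ indices of $\mathcal V$ gives squared residual $O(|\mathcal W|)$. On the other hand, $\|b\|^2$ is of order $Z^2|\mathcal W|$. The relative residual is thus at most $C/Z$ for a constant $C$, and we take $Z=\lceil C/\rho\rceil$.

*Hardness of TLS.* In the YES case, delete an independent set of size $k$. By (24), $F_\lambda(\mathcal T)\le\Theta$, so $\sigma_*^2\le\lambda$.

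In the NO case, let $|\mathcal T|=k$ and $c=|\mathcal T\cap\mathcal W|$. By (10), $e(\mathcal T\cap\mathcal V)\ge\omega k-c$. With $\nu'=\nu-3\omega\mu/2$, equation (24) and $\|H\|_\infty=O(1)$ give

$$(1-\lambda)\mathbf 1_{\mathcal T}^TH\mathbf 1_{\mathcal T}\le k\nu'+O(c),\qquad\mathbf 1_{\mathcal T}^Ty=k+(Z-1)c.$$

Apply (13) with $\xi=(1-\lambda)/\nu'$. For large $Z$, the terms involving $c$ have a nonnegative sum. Therefore

$$F_\lambda(\mathcal T)-\Theta\ge(1-\lambda)k/\nu'-\Theta\ge\omega\mu k/2, \tag{25}$$

and so $\sigma_*^2>\lambda$.

*Part (a).* Take $d=2$. Then $\mu\ge\lambda\varepsilon^2$ and $\|b\|^2=O(Z^2N)$. By Lemma 1, $\sigma_*^2=O(Z^{-2})$. The TLS solution

$$x=(A_{\mathcal J}^TA_{\mathcal J}-\sigma_*^2I)^{-1}A_{\mathcal J}^Tb$$

therefore exists and has norm $O(\|b\|)$. In the NO case, (11) and (25) give $(\sigma_*^2-\lambda)(1+\|x\|^2)\ge\omega\mu k/2$. Since $k\ge\omega N$, we obtain $\sigma_*^2\ge\lambda(1+c'Z^{-2})$ for a constant $c'>0$. This is the required gap.

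Now let $\tilde z=A^+\tilde b$ be as in the statement, and compute $F_0$ with $\tilde z$ in place of $z$. We have $|\tilde z_i|\le2$ on $\mathcal V$ and $|\tilde z_i|\ge Z/3$ on $\mathcal W$. Moreover, $M_{\mathcal{VV}}=I$ and $M\preceq\frac32I$. Block elimination of $\mathcal T\cap\mathcal V$ gives

$$F_0(\mathcal T)\ge\|\tilde z_{\mathcal T\cap\mathcal V}\|^2+\tfrac23(Z/3-4\varepsilon)^2\,|\mathcal T\cap\mathcal W|.$$

If $\mathcal T$ meets $\mathcal W$, then for large $Z$ we decrease $F_0$ by replacing $\mathcal T\cap\mathcal W$ with other indices of $\mathcal V$. For $\mathcal T\subset\mathcal V$ we have $F_0(\mathcal T)=\|\tilde z_{\mathcal T}\|^2$. It is thus optimal to delete the $k$ smallest elements of $|\tilde z|$.

*Part (b).* Take $d=k+2$, so that $n\ge k^2$ and $s\ge n-\sqrt n$. It remains to solve the LS problem for an arbitrary right hand side. The cost $F_0(\mathcal T)$ is additive over the connected components of $\mathcal T$ in the subdivided graph. We use Baker's shifting idea [16].

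Number the interior vertices of every path from $1$ to $k+1$. A set of size $k$ avoids all vertices carrying at least one of these numbers. Try each number, and forbid deletion of the vertices carrying it. The remaining graph is a disjoint union of trees, each formed of at most three paths joined at a center.

On a path, the least cost of any given number of deletions is found by dynamic programming over the last deleted interval. On each tree, enumerate the $O(d^3)$ possibilities for the deleted component containing the center, including the empty one. Each choice leaves at most three independent path problems. A final dynamic program distributes the $k$ deletions among the trees. All steps take polynomial time. ■

In part (a), the right hand side used by (23) changes $A^+b$ by $Q(x^{\mathcal I})Mx^{\mathcal I}$, whose elements are $O(1/Z)$. It therefore lies in the stated neighborhood. On this family, two thresholding steps achieve the ratio $1+O(\rho^2)$, and this order is optimal unless P = NP.

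## 5. Conclusions

We have found the worst-case loss of computing the sparse TLS solution on the optimal LS support in two small-noise limits. For fixed $\kappa\rho$, the ratio tends to $\kappa\rho+\sqrt{1+\kappa^2\rho^2}$. For fixed $\kappa$, it is $1+(\gamma(\kappa)+o(1))\rho$. In both limits, no polynomial-time algorithm that receives the LS support has a better guarantee unless P = NP. For fixed $\kappa$ and full column rank, a second LS problem improves the ratio to $1+O(\rho^2)$, at which order sparse TLS can be hard although all nearby LS problems are easy.

These are worst-case statements and do not conflict with the good average behavior reported in [1]. The exact threshold at a fixed positive residual remains open. We also do not know whether Theorem 10(b) has an analogue with $s$ much smaller than $n$.
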